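# Optimal sample complexity for unsupervised learning of lexicographic preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a lexicographic preference tree (LP-tree) from a history of chosen alternatives. For $n$ attributes with at most $d$ values each, and trees with at most $l$ leaves and $k$ attributes per node, Fargier et al. (2022) proved that $O(l^2d^{4k}(k\ln(dn)+\ln\frac1\delta)/\varepsilon^2)$ examples give ranking loss at most $\varepsilon$ with probability $1-\delta$. We show that the sample complexity is $\Theta((d^k+k\ln n+\ln\frac1\delta)/\varepsilon^2)$, whatever the number of leaves. The lower bound holds for every learner. We also give a greedy algorithm that attains this sample complexity, and runs in polynomial time for fixed $k$. In contrast, exact minimisation of the empirical risk is NP-hard, as Fargier et al. conjectured, already for linear trees with two attributes per node.

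## 1 Introduction

A product configurator offers far more alternatives than a customer can inspect, so it has to decide which ones to show first. Often the only evidence about what customers like is a record of what they bought. It is then important to know how long this record must be before a good ranking can be extracted from it, and how much computation the extraction takes.

Lexicographic preference trees are a convenient language for such rankings. They compare alternatives attribute by attribute, in an order of importance that may depend on the values already seen. Most work on learning lexicographic models assumes that the examples are pairwise comparisons (Schmitt and Martignon, 2006; Booth et al., 2010; Bräuning and Hüllermeier, 2012; Liu and Truszczynski, 2015). Fargier et al. (2018) introduced an unsupervised model, in which the examples are single alternatives and better alternatives are drawn more often. They defined the ranking loss, and gave a greedy top-down algorithm with convergence properties. Gimenez and Mengin (2024) learn CP-nets from the same kind of data.

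The closest work to ours is that of Fargier et al. (2022). For trees with at most $l$ leaves and $k$ attributes per node, they bound the sample complexity of empirical risk minimisation by
$$O\Big(\frac{l^2d^{4k}}{\varepsilon^2}\Big(k(\ln d+\ln(n+1))+\ln\frac1\delta\Big)\Big).$$
To our knowledge this is still the best bound, and no lower bound has been given. Since $l$ can be exponential in $n$, it does not show that the full class is learnable from polynomially many examples, even for $k=1$. They also compute the empirical optimum in polynomial time when $k=l=1$, and conjecture that the general problem is NP-hard.

We determine the sample complexity up to absolute constants. On every combinatorial domain, and for every $l$ from $1$ to $\infty$, it is
$$\Theta\Big(\frac{D+k\ln n+\ln(1/\delta)}{\varepsilon^2}\Big),$$
where $D\le d^k$ is the largest number of joint values of $k$ attributes (Theorem 7). Thus the number of leaves disappears, $d^{4k}$ becomes $d^k$, and the remaining terms are added instead of multiplied. We then show that this number of examples suffices for an algorithm that runs in polynomial time for fixed $k$, even when the target has exponentially many leaves (Theorem 10). Finally, we prove the conjecture: exact minimisation becomes NP-hard if either larger nodes or unrestricted branching is allowed (Propositions 3 and 11).

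Section 2 fixes the notation, and Section 3 gives two decompositions of the expected rank. Section 4 deals with linear trees and contains the lower bound. Section 5 deals with general trees and contains the upper bound and the greedy algorithm.

## 2 Background and notations

### 2.1 Combinatorial domain

Let $\mathcal X$ be a set of $n$ attributes. Each $X\in\mathcal X$ has a domain $\underline X$ with $2\le|\underline X|\le d$. For $V\subseteq\mathcal X$, the product of the domains of its attributes is $\underline V$. The elements of $\underline{\mathcal X}$ are the *alternatives*, and $N$ is their number. The restriction of an alternative $o$ to $V$ is $o[V]$. For a distribution $p$ on $\underline{\mathcal X}$ and $v\in\underline V$, we write $p(v)$ for the probability that $o[V]=v$. The uniform distribution is $\mu$.

Fix $1\le k\le n$, let $\mathcal V$ be the family of non-empty sets of at most $k$ attributes, and put
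$$Q=|\mathcal V|,\qquad D=\max_{V\in\mathcal V}|\underline V|,\qquad K=D+\ln Q .$$
That $D$ should replace $d^k$ was already suggested by Fargier et al. (2022). Since $(n/k)^k\le Q\le n^k$ and $k\ln k\le 2^k\le D$, we have
$$K\le D+k\ln n\le 2K. \tag{1}$$

### 2.2 Learning model

We use the model of Fargier et al. (2018, 2022). A preference relation is a linear order $\succ$ on $\underline{\mathcal X}$, and $\mathrm{rank}(\succ,o)=1+|\{o':o'\succ o\}|$. There is an unknown target order $\breve\succ$, and an unknown distribution $p$ that is *compatible* with it: $o\mathrel{\breve\succ}o'$ implies $p(o)\ge p(o')$. The *ranking loss* of $\succ$ is
$$\mathrm{rloss}_p(\succ)=\frac1N\big(E_p[\mathrm{rank}(\succ,\cdot)]-E_p[\mathrm{rank}(\breve\succ,\cdot)]\big).$$
The learner receives a multiset $\mathcal S$ of $m$ independent draws from $p$, with empirical distribution $p_{\mathcal S}$. An *empirical optimum* in a class $\mathcal C$ is an order in $\mathcal C$ that minimises the empirical mean rank $E_{p_{\mathcal S}}[\mathrm{rank}(\succ,\cdot)]$.

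A learner *succeeds* if, for every target in $\mathcal C$ and every compatible $p$, its output has loss at most $\varepsilon$ with probability at least $1-\delta$, where $0<\varepsilon,\delta<1$. We consider two quantities:

- $S(\mathcal C,\varepsilon,\delta)$ is the least sample size from which on returning an arbitrary empirical optimum succeeds. This is the quantity bounded by Fargier et al. (2022).
- $S_{\min}(\mathcal C,\varepsilon,\delta)$ is the least sample size at which some learner succeeds. This learner may be randomised and may output any linear order.

Clearly $S_{\min}\le S$.

### 2.3 Lexicographic preference trees

**Definition 1.** The LP-tree over the empty set of attributes is empty. An LP-tree $\varphi$ over $U\ne\emptyset$ has a root, labelled with a non-empty set $V\subseteq U$ and a linear order $>$ on $\underline V$. Below the root there is either one LP-tree $\varphi_v$ over $U\setminus V$ for each $v\in\underline V$, or a single one that serves as $\varphi_v$ for all $v$. The tree prefers $o$ to $o'$ if $o[V]>o'[V]$, or if $o[V]=o'[V]=v$ and $\varphi_v$ prefers $o[U\setminus V]$ to $o'[U\setminus V]$.

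We identify a tree with the linear order it defines. The class $\mathrm{LPT}^k_l$ consists of the trees over $\mathcal X$ with labels in $\mathcal V$ and at most $l$ leaves. We write $\mathrm{LPT}^k_{\rm lin}$ when $l=1$ (*linear* trees), and $\mathrm{LPT}^k$ when $l=\infty$.

Fixing the values $u$ of some attributes turns an order in $\mathrm{LPT}^k$ into an order of the same kind over the other attributes. To see this, discard the subtrees inconsistent with $u$, restrict the labels and local orders, and remove the nodes whose label has become empty. If $p$ is compatible with the original order and $p(u)>0$, the conditional distribution $p|u$ is compatible with the restricted order. The parameters $D$ and $Q$ do not increase.

## 3 Decomposing the rank expectation

For a linear order $\succ$ on a set of $M$ elements, define the *centred rank*
$$f_\succ(o)=\frac{\mathrm{rank}(\succ,o)-1/2}{M}-\frac12=\frac{|\{o':o'\succ o\}|-|\{o':o\succ o'\}|}{2M}.$$
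Its absolute value is less than $1/2$. Under the uniform distribution it has mean $0$ and variance at most $1/12$. Reversing the order changes its sign. Moreover, $\mathrm{rloss}_p(\succ)=E_pf_\succ-E_pf_{\breve\succ}$.

The first identity below is a recursive form of the rank decomposition of Lang et al. (2018), also used by Fargier et al. (2022). We write $x_+=\max(x,0)$.

**Proposition 1.** *If $\varphi$ has root $(V,>)$ and $o[V]=v$, then*
$$f_\varphi(o)=f_>(v)+\frac{1}{|\underline V|}f_{\varphi_v}(o[\mathcal X\setminus V]). \tag{2}$$
*For every order $\succ$ and every distribution $p$,*
$$E_pf_\succ=\frac1{2N}\sum_{o\succ o'}\big(p(o')-p(o)\big). \tag{3}$$
*If $p$ is compatible with the target, then*
$$\mathrm{rloss}_p(\succ)=\frac1N\sum_{o\succ o'}\big(p(o')-p(o)\big)_+ . \tag{4}$$

*Proof.* Use the second expression for $f$. Counting separately the $o'$ with $o'[V]\ne v$ and those with $o'[V]=v$ gives (2). Multiplying by $p(o)$ and summing over $o$ gives (3). For (4), subtract identity (3) for $\breve\succ$ from identity (3) for $\succ$. A pair $o\succ o'$ on which the orders agree cancels, and has $p(o')\le p(o)$. A pair on which they disagree contributes $(p(o')-p(o))/N\ge0$. ∎

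**Example 1.** Let the root be a binary attribute with $a>\bar a$. Below $\bar a$, let the only other attribute be ordered $b_3>b_1>b_2$. Then $\bar ab_3$ has rank 4 among 6 alternatives, and (2) reads $\frac1{12}=\frac14+\frac12\cdot(-\frac13)$.

By (3) applied to $\underline V$, the largest value of $-E_pf_>$ over the orders $>$ on $\underline V$ is
$$G_p(V)=\frac1{4|\underline V|}\sum_{v,v'\in\underline V}|p(v)-p(v')|\ \ge 0 .$$
It is attained by sorting $\underline V$ by non-increasing probability. By (2), the best linear tree with labels $V_1,\dots,V_t$, from the root down, therefore satisfies
$$-E_pf_\varphi=\sum_{i=1}^t\frac{G_p(V_i)}{|\underline{V_1}|\cdots|\underline{V_{i-1}}|}. \tag{5}$$
We call the right-hand side the *gain* of the sequence $V_1,\dots,V_t$. We also use this term for sequences of disjoint sets that do not cover $\mathcal X$.

## 4 Linear lexicographic preference trees

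### 4.1 A lower bound on the sample complexity

The proof uses Fano's method and a two-point argument (see Tsybakov, 2009).

**Proposition 2.** *There is an absolute constant $c>0$ such that, for every combinatorial domain, every $k$, all $\varepsilon\le1/32$ and all $\delta\le1/8$,*
$$S_{\min}(\mathrm{LPT}^k_{\rm lin},\varepsilon,\delta)\ge c\,\frac{K+\ln(1/\delta)}{\varepsilon^2}.$$

*Proof.* Consider a learner that succeeds with $m$ examples. Put $\gamma=16\varepsilon\le1/2$, $x=m\gamma^2$ and $\langle f,g\rangle=E_\mu[fg]$. We show that $D$, $\ln Q$ and $\ln(1/\delta)$ are all $O(x)$.

Call $g:\underline{\mathcal X}\to[-1,1]$ a *signal* if it depends only on the attributes of some $V\in\mathcal V$, and satisfies $E_\mu g=0$ and $E_\mu g^2\ge1/2$. The distribution $p_g=(1+\gamma g)\mu$ is compatible with any linear tree whose root sorts $\underline V$ by non-increasing $g$. Take such a tree as the target. By (3) and Jensen's inequality,
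$$E_{p_g}f_{\breve\succ}=-\frac\gamma4E_{o,o'\sim\mu}|g(o)-g(o')|\le-\frac\gamma4E_\mu|g|\le-\frac\gamma8 .$$
Every order satisfies $E_{p_g}f_\succ=\gamma\langle f_\succ,g\rangle$. Hence an order with loss at most $\varepsilon$ satisfies
$$\langle f_\succ,g\rangle\le-1/16. \tag{6}$$

Suppose that $g$ is a random signal, and that each fixed order satisfies (6) with probability at most $\beta$. Compare two experiments, in which the sample is drawn from $p_g$ and from $\mu$ respectively. The output satisfies (6) with probability at least $7/8$ in the first, and at most $\beta$ in the second. The Kullback–Leibler divergence between the two laws of $(g,\mathcal S)$ is at most $x$, because $\mathrm{KL}(p_g\|\mu)\le\chi^2(p_g\|\mu)\le\gamma^2$. The divergence between Bernoulli laws with parameters $a$ and $b$ is at least $a\ln(1/b)-\ln2$. So the data processing inequality gives
$$\ln(1/\beta)\le\tfrac87(x+\ln2). \tag{7}$$

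*The term $D$.* Take $V\in\mathcal V$ with $|\underline V|=D$, and form $\lfloor D/2\rfloor$ disjoint pairs $(v_j,v'_j)$ in $\underline V$. Let $g_j(o)$ be $1$ if $o[V]=v_j$, be $-1$ if $o[V]=v'_j$, and be $0$ otherwise. With independent uniform signs $\sigma_j$, the function $g=\sum_j\sigma_jg_j$ is a signal. For a fixed order, $|\langle f_\succ,g_j\rangle|\le1/D$, so Hoeffding's inequality allows $\beta=e^{-D/256}$. By (7), $D=O(x+1)$.

*The term $\ln Q$.* Identify each $\underline X$ with the cyclic group of order $|\underline X|$. For $V\in\mathcal V$ let
$$g_V(o)=\cos\Big(2\pi\sum_{X\in V}\frac{o[X]}{|\underline X|}\Big).$$
This is the average of a character of $\underline{\mathcal X}$ and its conjugate, both of which are non-trivial on exactly the attributes of $V$. So the $g_V$ are pairwise orthogonal, $E_\mu g_V=0$, and $E_\mu g_V^2\in\{1/2,1\}$. Bessel's inequality gives $\sum_V\langle f_\succ,g_V\rangle^2\le1/12$. Thus a fixed order satisfies (6) for at most 21 sets $V$. Choosing $V$ uniformly allows $\beta=21/Q$, and (7) gives $\ln Q=O(x+1)$.

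*The term $\ln(1/\delta)$.* Fix a signal $g$. No order satisfies (6) for both $g$ and $-g$. Also,
$$\mathrm{KL}(p_g\|p_{-g})\le E_\mu\frac{4\gamma^2g^2}{1-\gamma g}\le8\gamma^2 .$$
The Bretagnolle–Huber inequality states that $P(F)+P'(F^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ for every event $F$. It gives $2\delta\ge\frac12e^{-8x}$. Since $\delta\le1/8$, it follows that $\ln(1/\delta)\le24x$.

The last inequality also shows that $x\ge(\ln 8)/24$. Hence $O(x+1)=O(x)$, and the proof is complete. ∎

The bound is unchanged if $p$ is required to be strictly decreasing. Indeed, $p_g$ is a limit of strictly decreasing distributions, and there are finitely many samples of size $m$ and finitely many orders. So a learner that succeeds along the sequence also succeeds at $p_g$.

### 4.2 Time complexity

For $k=1$, Fargier et al. (2022) find the empirical optimum by sorting the attributes. Unless P = NP, this is the only tractable value of $k$. Our reduction goes through a matching problem with a rank-weighted objective; Lesca et al. (2019) prove hardness for a different problem of that type.

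**Proposition 3.** *For every fixed $k\ge2$, computing the minimum empirical mean rank in $\mathrm{LPT}^k_{\rm lin}$ is NP-hard, even with binary attributes.*

*Proof.* Let $B=2^k\ge4$. Consider a simple graph with positive integer edge weights $w$, written in unary. For a matching $M$ with edges $e_1,e_2,\dots$ in order of non-increasing weight, put
$$\mathrm{val}(M)=\sum_iB^{1-i}w(e_i).$$

*From matchings to trees.* Create an attribute with values $\pm1$ for each vertex, and $k-2$ further such attributes for each edge. Let $V_e$ consist of the two ends of $e$ and its $k-2$ further attributes. For fixed $k$, one can construct in polynomial time a multiset $\mathcal T$ of alternatives on which any $2k$ or fewer attributes are independent and uniform (Alon et al., 1986). Obtain $\mathcal T_e$ from $\mathcal T$ by overwriting one attribute of $V_e$ with the product of the other $k-1$.

For $V\in\mathcal V$, the product of the attributes of $V$ has mean $1$ on $\mathcal T_e$ if $V=V_e$, and mean $0$ otherwise. This is immediate if $V$ avoids the overwritten attribute. If it does not, the product equals the original product over the symmetric difference $V\triangle V_e$.

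Let $\mathcal S$ contain $w(e)$ copies of each $\mathcal T_e$, and put $\rho_e=w(e)/\sum_{e'}w(e')$. The marginal of $p_{\mathcal S}$ on $V_e$ is $2^{-k}(1+\rho_e\prod_{X\in V_e}o[X])$, so $G_{p_{\mathcal S}}(V_e)=\rho_e/4$. Every other $V\in\mathcal V$ has a uniform marginal, so $G_{p_{\mathcal S}}(V)=0$.

The gain (5) does not decrease if the labels with $G_{p_{\mathcal S}}=0$ are moved to the end and the others are sorted by non-increasing weight. Sets $V_e$ are pairwise disjoint exactly when their edges form a matching. The maximum gain is therefore $\max_M\mathrm{val}(M)/(4\sum_ew(e))$.

*Maximising $\mathrm{val}$ is NP-hard.* Let $n_c$ be the number of edges of $M$ with weight at least $c$. Then
$$\mathrm{val}(M)=\frac B{B-1}\sum_{c=1}^{\max w}(1-B^{-n_c}).$$
So the task is to minimise $\Phi(M)=\sum_{c=1}^{\max w}B^{-n_c}$.

We reduce from three-dimensional matching (Karp, 1972). An instance is a set of triples in $Y\times Y'\times\{1,\dots,r\}$, with $Y,Y'$ disjoint and of size $r$. The question is whether there are $r$ triples no two of which share a coordinate. Let $s_z$ be the number of triples with last coordinate $z$; we may assume $s_z\ge1$.

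The graph contains the vertices $Y\cup Y'$. For each triple $(y,y',z)$, add a path $y,a,b,y'$ through two new vertices. Its edges are said to have *class* $z$. The two side edges have weight $w_z=(r-z)(B^2+1)+B^2$, and the middle edge has weight $w_z+1$.

Suppose that $M$ omits $t_z$ middle edges of class $z$, contains $b_z$ side edges of class $z$, and contains $P_z$ edges of classes less than $z$. Note that $b_z\le2t_z$. The threshold $c=w_z+1$ has $n_c=P_z+s_z-t_z$. The next $B^2$ thresholds below it have $n_c=P_z+s_z-t_z+b_z$. Hence
$$\Phi(M)=\sum_{z=1}^rB^{-P_z-s_z}\big(B^{t_z}+B^{2+t_z-b_z}\big).$$

Call class $z$ *good* if $t_z=1$ and $b_z=2$. The bracket then equals $2B$. Otherwise $t_z\ge2$ or $b_z\le t_z$, and the bracket exceeds $B^2$. A good class selects one triple and covers its vertices $y$ and $y'$. So a matching with all classes good exists exactly when the instance is positive. Such a matching has $\Phi(M)=\Phi^*$, where
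$$\Phi^*=2B\sum_z\lambda_z,\qquad\lambda_z=B^{-s_z-\sum_{i<z}(s_i+1)} .$$

For any other matching, let $z$ be the first class that is not good. Then $\Phi(M)>2B\sum_{i<z}\lambda_i+B^2\lambda_z$. Since $\lambda_{i+1}\le B^{-2}\lambda_i$, we have $2B\sum_{i\ge z}\lambda_i\le\frac{32}{15}B\lambda_z<B^2\lambda_z$. Therefore $\Phi(M)>\Phi^*$. The instance is thus positive if and only if $\min\Phi\le\Phi^*$. ∎

For learning, an approximate optimum is enough. One can be found with the colour-coding technique of Alon et al. (1995).

**Proposition 4.** *A tree $\varphi\in\mathrm{LPT}^k_{\rm lin}$ that minimises $E_{p_{\mathcal S}}f_\varphi$ within an additive error $\varepsilon/2$ can be computed in time polynomial in $Q$, $D$, $m$ and $1/\varepsilon$.*

*Proof.* Let $s=\lceil\log_2(1/\varepsilon)\rceil$. Take the shortest prefix of an optimal sequence of labels that contains at least $\min(s,n)$ attributes. It contains at most $t=\min(s+k,n)$ attributes. By (5) and $|f|<1/2$, its gain is within $2^{-s}/2\le\varepsilon/2$ of the optimum.

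One can construct, in time $2^{O(t)}\mathrm{poly}(n)$, a family of maps $h:\mathcal X\to\{1,\dots,t\}$ such that every set of $t$ attributes is mapped injectively by one of them (Naor et al., 1995). For each $h$ and each $C\subseteq\{1,\dots,t\}$, let $H(C)$ be the largest gain of a sequence of labels whose images are disjoint subsets of $C$. Then
$$H(C)=\max_{V\in\mathcal V,\ h(V)\subseteq C}\Big(G_{p_{\mathcal S}}(V)+\frac{H(C\setminus h(V))}{|\underline V|}\Big),$$
where an empty maximum is $0$. Labels with disjoint images are disjoint, and the prefix above is a candidate for some $h$. Take the best sequence found and append the unused attributes, which cannot decrease its gain. The time bound follows from $2^t\le2D/\varepsilon$ and $n\le Q$. ∎

## 5 Lexicographic preference trees with any number of leaves

### 5.1 Sample complexity

For two distributions $p$ and $q$, put
$$\mathrm{dev}(p,q)=\max_{\varphi\in\mathrm{LPT}^k}|E_pf_\varphi-E_qf_\varphi| .$$
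We bound $\mathrm{dev}(p,p_{\mathcal S})$ through Rademacher averages (Bartlett and Mendelson, 2002). The reason why the number of leaves plays no role is visible in (2). Splitting the sample among $b$ subtrees multiplies the total fluctuation by at most $\sqrt b$, while the weight of each subtree is divided by $b$.

We use the bounded differences inequality (see Boucheron et al., 2013). Let $Z$ be a function of $m$ independent variables that changes by at most $b$ when one variable changes. Then $Ee^{\lambda(Z-EZ)}\le e^{\lambda^2mb^2/8}$ for all $\lambda$. This has two standard consequences:

- $Z\le EZ+b\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$;
- for at most $Q$ such functions, $E\max_iZ_i\le\max_iEZ_i+b\sqrt{m\ln Q/2}$.

**Proposition 5.** *Let $U\subseteq\mathcal X$, let $o_1,\dots,o_m\in\underline U$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. Then*
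$$E\max_\varphi\sum_{i=1}^m\sigma_if_\varphi(o_i)\le3\sqrt{Km},$$
*where $\varphi$ ranges over all LP-trees over $U$ with labels in $\mathcal V$.*

*Proof.* We use induction on $|U|$, for all $m$ simultaneously. If $U=\emptyset$, then $f_\varphi=0$.

Otherwise, fix $V\in\mathcal V$ with $V\subseteq U$. Let $Z_V$ be the maximum of the sum over the trees whose root is labelled $V$, and let $I_v=\{i:o_i[V]=v\}$. By (2),
$$Z_V\le\frac12\sum_{v\in\underline V}\Big|\sum_{i\in I_v}\sigma_i\Big|+\frac1{|\underline V|}\sum_{v\in\underline V}\max_{\varphi_v}\sum_{i\in I_v}\sigma_if_{\varphi_v}(o_i[U\setminus V]).$$
We have $E|\sum_{i\in I_v}\sigma_i|\le\sqrt{|I_v|}$ and $\sum_v\sqrt{|I_v|}\le\sqrt{|\underline V|\,m}$. With the induction hypothesis and $2\le|\underline V|\le D$, this gives
$$EZ_V\le\Big(\frac12+\frac{3\sqrt K}{|\underline V|}\Big)\sqrt{|\underline V|\,m}\le\Big(\frac{\sqrt D}2+\frac{3\sqrt K}{\sqrt2}\Big)\sqrt m .$$
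Since $|f_\varphi|<1/2$, changing one sign changes $Z_V$ by at most $1$. Therefore
$$E\max_VZ_V\le\Big(\frac{\sqrt D}2+\sqrt{\frac{\ln Q}2}+\frac{3\sqrt K}{\sqrt2}\Big)\sqrt m\le\Big(\frac{\sqrt3}2+\frac3{\sqrt2}\Big)\sqrt{Km}\le3\sqrt{Km},$$
where the second inequality is Cauchy–Schwarz. ∎

**Corollary 6.** *For every distribution $p$, with probability at least $1-\delta$,*
$$\mathrm{dev}(p,p_{\mathcal S})\le\sqrt{\frac{37\,(K+\ln(1/\delta))}m}.$$

*Proof.* Reversing all local orders turns $f_\varphi$ into $-f_\varphi$, so the absolute value in the definition of $\mathrm{dev}$ can be dropped. The symmetrisation inequality and Proposition 5 give
$$E\,\mathrm{dev}(p,p_{\mathcal S})\le\frac2mE\max_\varphi\sum_i\sigma_if_\varphi(o_i)\le6\sqrt{K/m}.$$
Changing one example changes $\mathrm{dev}(p,p_{\mathcal S})$ by at most $1/m$. So with probability at least $1-\delta$ it is at most $6\sqrt{K/m}+\sqrt{\ln(1/\delta)/(2m)}$. Cauchy–Schwarz gives the stated bound. ∎

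**Theorem 7.** *For every combinatorial domain, all $1\le k\le n$ and $1\le l\le\infty$, and all $0<\varepsilon,\delta<1$,*
$$S(\mathrm{LPT}^k_l,\varepsilon,\delta)\le\Big\lceil\frac{148\,(D+k\ln n+\ln(1/\delta))}{\varepsilon^2}\Big\rceil .$$
*If $\varepsilon\le1/32$ and $\delta\le1/8$, then both $S(\mathrm{LPT}^k_l,\varepsilon,\delta)$ and $S_{\min}(\mathrm{LPT}^k_l,\varepsilon,\delta)$ are*
$$\Theta\Big(\frac{D+k\ln n+\ln(1/\delta)}{\varepsilon^2}\Big),$$
*with absolute constants.*

*Proof.* Let $\breve\varphi$ be the target and $\varphi^*$ an empirical optimum. Since $E_{p_{\mathcal S}}f_{\varphi^*}\le E_{p_{\mathcal S}}f_{\breve\varphi}$, we have $\mathrm{rloss}_p(\varphi^*)\le2\,\mathrm{dev}(p,p_{\mathcal S})$. Corollary 6 and (1) give the upper bound. The lower bound follows from Proposition 2 and (1), because $\mathrm{LPT}^k_{\rm lin}\subseteq\mathrm{LPT}^k_l$. ∎

The upper bound does not use compatibility. For arbitrary $p$, it bounds the excess of $E_pf_{\varphi^*}$ over the best tree of the class.

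For linear trees, the output of Proposition 4 has loss at most $\varepsilon/2+2\,\mathrm{dev}(p,p_{\mathcal S})$. So for fixed $k$ a linear target can be learnt in polynomial time, by a linear tree, from the optimal number of examples up to a constant factor. We now turn to arbitrary targets.

### 5.2 Greedy algorithm with optimal sample complexity

Like Fargier et al. (2018), we build the tree from the root down. We select each node by pairwise tests between candidates, in the spirit of the tournaments used in density estimation (Devroye and Lugosi, 2001).

A *split* is a pair $A=(V,>)$, where $V\in\mathcal V$ and $>$ is a linear order on $\underline V$. We write $o>_Ao'$ if $o[V]>o'[V]$. Define
$$\mathrm{cost}_p(A)=\frac1N\sum_{o>_Ao'}\big(p(o')-p(o)\big)_+,\qquad \Delta_p(A,A')=\frac1N\sum_{o>_Ao',\ o'>_{A'}o}\big(p(o')-p(o)\big).$$
By (4), $\mathrm{cost}_p(A)$ is the part of the loss caused by putting $A$ at the root. Clearly $\Delta_p(A,A')\le\mathrm{cost}_p(A)\le1$.

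The cost depends on all of $p$, but $\Delta_p$ is easy to estimate. Let $V,V'$ be the labels of $A,A'$. Let $AA'$ be the order that compares by $A$, breaks ties by $A'$, and breaks the remaining ties by a fixed lexicographic order on the attributes outside $V\cup V'$. This order is in $\mathrm{LPT}^k$: its root is $A$, and the next nodes are labelled $V'\setminus V$ if this set is non-empty. The orders $AA'$ and $A'A$ differ exactly on the pairs that $A$ and $A'$ order oppositely. By (3), $\Delta_p(A,A')=E_pf_{AA'}-E_pf_{A'A}$. Hence, for all $p$ and $q$,
$$|\Delta_p(A,A')-\Delta_q(A,A')|\le2\,\mathrm{dev}(p,q). \tag{8}$$

The next proposition shows that a single comparison with the true root controls the cost.

**Proposition 8.** *Let $p$ be compatible with an LP-tree whose root is $R=(W,>)$. Every split $A$ whose label $V$ does not contain $W$ satisfies $\mathrm{cost}_p(A)\le2\Delta_p(A,R)$.*

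*Proof.* Consider the pairs $o>_Ao'$ in the definition of the cost. Those with $o>_Ro'$ contribute nothing. Those with $o'>_Ro$ contribute exactly $\Delta_p(A,R)$, a sum of non-negative terms. It remains to bound by $\Delta_p(A,R)$ the contribution of the pairs with $o[W]=o'[W]$.

Choose $X\in W\setminus V$, and group these pairs by their restrictions to $\mathcal X\setminus\{X\}$. Each group consists of $t=|\underline X|\ge2$ pairs $(o_i,o'_i)$, one for each common value of $X$. Number them so that $o_1[W]>\dots>o_t[W]$, and put $a_i=p(o_i)$ and $b_i=p(o'_i)$. Compatibility gives
$$\min(a_i,b_i)\ge\max(a_{i+1},b_{i+1})\qquad(1\le i<t).$$
So the non-empty intervals among the $[a_i,b_i]$ have disjoint interiors and lie in $[a_t,b_1]$. Hence
$$\sum_{i=1}^t(b_i-a_i)_+\le b_1-a_t=p(o'_1)-p(o_t).$$
We have $o_t>_Ao'_1$, because $X\notin V$, and we have $o'_1>_Ro_t$. The right-hand side is therefore a term of $N\Delta_p(A,R)$. Different groups give different terms, and summing over the groups finishes the proof. ∎

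**Example 2.** The condition on $V$ is needed. Take the usual lexicographic order on binary attributes $X,Y,Z$, with $p$ strictly decreasing. The split that orders $\{X,Z\}$ lexicographically never contradicts the root $\{X\}$, so $\Delta_p(A,R)=0$. Its cost is nevertheless positive, since it places $Z$ before $Y$.

We exclude such splits by preferring small labels. Given a distribution $q$, let $A_V$ be the split that sorts $\underline V$ by non-increasing $q$, with a fixed rule for ties. Call $V$ *$(q,\eta)$-admissible* if
$$\Delta_q(A_V,A_{V'})\le4\eta\quad\text{for all }V'\in\mathcal V .$$

**Proposition 9.** *Let $p$ be compatible with a tree in $\mathrm{LPT}^k$, and let $\mathrm{dev}(p,q)\le\eta$. Then a $(q,\eta)$-admissible set exists, and every admissible set $V$ of minimum cardinality satisfies $\mathrm{cost}_p(A_V)\le16\eta$.*

*Proof.* Let $R$ be the root of the tree and $W$ its label. Since $A_W$ sorts $\underline W$ by $q$, we have $\Delta_q(A_W,R)\le0$. Since $A_W$ and $R$ have the same label, compatibility and (8) give
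$$\mathrm{cost}_p(A_W)=\Delta_p(A_W,R)\le2\eta .$$
For every $V'$, (8) now gives $\Delta_q(A_W,A_{V'})\le\mathrm{cost}_p(A_W)+2\eta\le4\eta$. So $W$ is admissible.

If $V=W$, we are done. Otherwise $|V|\le|W|$ implies $W\not\subseteq V$, so Proposition 8 applies to $A_V$. The sums $\Delta_p(A_V,R)$ and $\Delta_p(A_V,A_W)$ differ only on pairs that $R$ and $A_W$ order oppositely. The total of $|p(o)-p(o')|/N$ over these unordered pairs is $\mathrm{cost}_p(A_W)\le2\eta$. Therefore
$$\Delta_p(A_V,R)\le\Delta_p(A_V,A_W)+2\eta\le\Delta_q(A_V,A_W)+4\eta\le8\eta,$$
and Proposition 8 gives $\mathrm{cost}_p(A_V)\le16\eta$. ∎

> **Algorithm 1: Greedy LP-tree**
>
> Input: a sample $\mathcal S$, an accuracy $\varepsilon$, an integer $L$. Output: Grow(empty instantiation, $0$).
>
> Grow$(u,j)$, where $U$ is the set of attributes not instantiated by $u$:
>
> 1. If $U=\emptyset$ or $\mu(u)\le\varepsilon/2$, return any linear tree over $U$ with one attribute per node.
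> 2. Let $m_u$ be the number of examples that extend $u$. If $m_u>0$, let $q_u$ be their empirical distribution on $\underline U$, and let $\eta_u=9\sqrt{(j+1)L/m_u}$.
> 3. Working over the attributes $U$, choose a $(q_u,\eta_u)$-admissible set $V$ of minimum cardinality, with its split $A_V$. If $m_u=0$ or no such set exists, choose any split over $U$, and call its label $V$.
> 4. Return the tree with this root and the subtrees Grow$(uv,j+1)$ for $v\in\underline V$.

**Theorem 10.** *Let $L\ge K+\ln(1/\delta)$ and $m\ge2600^2L/\varepsilon^2$. For every target in $\mathrm{LPT}^k$ and every compatible $p$, the output of Algorithm 1 has ranking loss at most $\varepsilon$ with probability at least $1-\delta$. The output belongs to $\mathrm{LPT}^k$ and has at most $2D/\varepsilon$ leaves. The running time is polynomial in $Q\le n^k$, $D\le d^k$ and $m$.*

*Proof.* *Size and time.* Call a call *terminal* if it stops at step 1. The terminal calls partition $\underline{\mathcal X}$, and each has $\mu(u)>\varepsilon/(2D)$. So there are at most $2D/\varepsilon$ of them, each yielding at most one leaf. Every other call has at least two children, so there are at most $4D/\varepsilon$ calls in all.

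A call computes at most $Q^2$ values of $\Delta$. With $T=V\cup V'$,
$$\Delta_q(A_V,A_{V'})=\frac1{|\underline T|}\sum\big(q(t')-q(t)\big),$$
where the sum is over the $t,t'\in\underline T$ with $t>_{A_V}t'$ and $t'>_{A_{V'}}t$. It has at most $D^4$ terms. Since $n\le Q$ and $1/\varepsilon\le m$, the time bound follows.

*Concentration.* Let $\mathcal U_j$ be the set of instantiations obtained by successively instantiating $j$ disjoint sets of $\mathcal V$. It does not depend on the sample, and $|\mathcal U_j|\le(QD)^j$.

Fix $j$ and $u\in\mathcal U_j$ with $mp(u)\ge8(j+1)L$. By the Chernoff bound, $m_u\ge mp(u)/2$ except with probability $e^{-mp(u)/8}\le e^{-(j+1)L}$. Given which examples extend $u$, these examples are independent draws from $p|u$. By Corollary 6 and $K\le L$, we then have $\mathrm{dev}(p|u,q_u)\le\eta_u$ except with probability $e^{-(j+1)L}$. Summing over all such $j$ and $u$, the probability of any exception is at most
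$$2\sum_{j\ge0}(QD)^je^{-(j+1)L}\le2\delta e^{-K}\sum_{j\ge0}(De^{-D})^j\le\frac{2e^{-2}}{1-2e^{-2}}\,\delta\le\delta .$$

Assume from now on that no exception occurs. Let $A^u$ be the split chosen by a non-terminal call Grow$(u,j)$ with $p(u)>0$. Then
$$\mathrm{cost}_{p|u}(A^u)\le204\sqrt{\frac{(j+1)L}{m\,p(u)}}. \tag{9}$$
Indeed, if $mp(u)<8(j+1)L$, the right-hand side exceeds $1$. Otherwise Proposition 9 applies, because $p|u$ is compatible with the restricted target (Section 2.3). It bounds the cost by $16\eta_u$, and $16\cdot9\sqrt2<204$.

*Summing the loss.* Each pair of alternatives is either separated by the split of exactly one non-terminal call, or extends the instantiation of one terminal call. We divide the sum (4) accordingly. Calls with $p(u)=0$ or $U=\emptyset$ contribute nothing. Any other terminal call contributes at most $\mu(u)p(u)\le\varepsilon p(u)/2$, so the terminal calls contribute at most $\varepsilon/2$ in total.

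Since $|\underline U|=\mu(u)N$, a non-terminal call contributes $\mu(u)p(u)\,\mathrm{cost}_{p|u}(A^u)$. The calls at depth $j$ correspond to disjoint sets of alternatives, each with $\mu(u)\le2^{-j}$. Summing over them, Cauchy–Schwarz gives
$$\sum_u\mu(u)\sqrt{p(u)}\le\Big(\sum_u\mu(u)^2\Big)^{1/2}\le2^{-j/2}.$$
By (9) and Cauchy–Schwarz again, the non-terminal calls contribute at most
$$204\sqrt{\frac Lm}\sum_{j\ge0}\sqrt{j+1}\;2^{-j/2}\le204\,(1-2^{-1/2})^{-3/2}\sqrt{\frac Lm}\le1300\sqrt{\frac Lm}\le\frac\varepsilon2 .$$
The total loss is at most $\varepsilon$. ∎

With $L=\lceil K+\ln(1/\delta)\rceil$, the sample size matches Proposition 2 up to an absolute constant.

### 5.3 Time complexity of exact minimisation

Algorithm 1 does not compute an empirical optimum. That problem is hard even with univariate nodes.

**Proposition 11.** *Computing the minimum empirical mean rank in $\mathrm{LPT}^1$ is NP-hard, even with binary attributes.*

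*Proof.* We reduce from the question whether a graph on $r_0$ vertices has a clique of size $\kappa$, where $1\le\kappa\le r_0$ (Karp, 1972). Put $b=r_0+20$. Replace each vertex by a clique of size $b$, and each edge by a complete bipartite graph. The new graph has $r=br_0$ vertices. With $t=b\kappa$, it has a clique of size $t$ if the instance is positive, and none of size $t-b+1$ otherwise. Since $b\ge21$, we have $2^{b-2}>2b^4\ge2r^2$.

Create a $\{0,1\}$-valued attribute for each vertex, and $t$ dummy attributes. We describe an alternative by the set of attributes equal to $1$. The sample contains:

- one copy of each edge, and $r-\deg(v)$ copies of each singleton $\{v\}$ (the *graph examples*);
- $r^2$ copies of the set of all dummies;
- $2r^2+1$ copies of the empty set.

Each vertex lies in exactly $r$ graph examples, so there are at most $r^2$ of these.

The task is to minimise $\Psi=\sum_{o\in\mathcal S}(\mathrm{rank}(\varphi,o)-1)/N$. An example contributes $2^{-i}$ for each $i$ such that it takes the less preferred value at the $i$-th node of its branch. We may assume that no subtree is shared. The empty set forms a strict majority of the sample, so in an optimal tree all nodes on its branch prefer $0$.

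Let $X_1,\dots,X_n$ be the attributes along this branch. Let $C_i$ be the number of examples that meet $\{X_1,\dots,X_i\}$, with $C_0=0$ and $C_i=C_n$ for $i>n$. Counting only the first $1$ of each example gives
$$\Psi\ge\sum_{i\ge1}2^{-i}(C_i-C_{i-1})=\sum_{i\ge1}2^{-i-1}C_i. \tag{10}$$

For $i\le t$, put $c_i=ir-\binom i2<r^2$. If $X_1,\dots,X_i$ are vertices, then $C_i$ is $ir$ minus the number of edges between them. If one of them is a dummy, then $C_i\ge r^2$. So $C_i\ge c_i$, with equality exactly when they form a clique. Let $\Psi_0=\sum_{i\le t}2^{-i-1}c_i$. For a negative instance, the term $i=t-b+1$ of (10) gives $\Psi\ge\Psi_0+2^{b-2}2^{-t}$.

For a positive instance, let the branch list a clique of size $t$, then the other vertices, then the dummies. Below the value $1$ of each vertex on the branch, place the $t$ dummies first, preferring $0$. Below the value $1$ of the first dummy, rank the set of all dummies first. Then only graph examples contribute more than is counted in (10), each by at most $2^{-t}$. Since $C_i\le2r^2$ for all $i$,
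$$\Psi\le\Psi_0+r^22^{-t}+r^22^{-t}<\Psi_0+2^{b-2}2^{-t}.$$
So the minimum of $\Psi$ distinguishes the two cases. ∎

## 6 Conclusion

The number of chosen alternatives needed to learn an LP-tree is governed by a single node: $D$ accounts for its local order, and $k\ln n$ for the choice of its attributes. Conditional importance and conditional preferences increase this number by at most a constant factor. For fixed $k$, the optimal number of examples also suffices for polynomial-time learning, although exact empirical minimisation is NP-hard. We have not optimised the constants, and the one in Theorem 10 is large.

Two computational questions remain. When $1<l<\infty$, Algorithm 1 may return a tree with more than $l$ leaves, and we do not know whether that limit can always be respected in polynomial time. Also, Theorem 10 relies on the compatibility of $p$ with some LP-tree, whereas the upper bound of Theorem 7 and Proposition 4 do not. We do not know how efficiently general trees can be learnt without this assumption.
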